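# Online Learning in Markov Decision Processes with Adversarial Transitions: Irreversibility Is the Only Obstacle

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine for which sets of transition models sublinear regret is possible in a finite Markov decision process whose transitions and losses are both chosen by an oblivious adversary. If a repeated sequence of models can close off a set of states, and the choice of policy affects the probability of ending up in that set, then the minimax regret against stationary policies is linear. In every other case it is $\Theta(\sqrt T)$ under full information. The same condition decides learnability when the learner never sees the models and observes only its own states and losses. The regret is then $O(T\log\log T/\sqrt{\log T})$, and for some sets of models it is $\Omega(T/\log^{3/2}T)$. Neither algorithm needs mixing, resets, or knowledge of the set of models. For finite sets of rational models the condition is decidable.

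## 1 Notation

The state space $\mathcal X$ and the action space $\mathcal A$ are finite, with $n=|\mathcal X|$ and $|\mathcal A|\ge2$. A policy $\pi$ assigns an action distribution $\pi(\cdot|x)$ to each state. We write $\Pi_0$ for the set of deterministic policies and $\bar\pi$ for the policy that always acts uniformly at random.

A model $m$ assigns a next-state distribution $m(\cdot|x,a)$ to each state-action pair, and $P(\pi,m)$ is the transition matrix induced by $\pi$ and $m$. Throughout, $M$ is a nonempty closed set of models. A *word* is a finite sequence $w=m_1\cdots m_k$ from $M$, and $P(\pi,w)=P(\pi,m_1)\cdots P(\pi,m_k)$.

Distributions and signed measures are row vectors. The positive and negative parts of $\xi$ are $\xi^+$ and $\xi^-$, and $\|\cdot\|$ is the $\ell_1$ norm. The column vector $\mathbf 1_S$ is the indicator of $S\subseteq\mathcal X$. Logarithms are natural unless a base is shown.

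## 2 Introduction

A learner controls a Markov decision process (MDP) for $T$ rounds along a single trajectory. An adversary decides in advance which model from $M$ and which loss function govern each round (Figure 1). The learner is compared with the best stationary policy, run from the same initial state through the same models. We ask for which sets $M$ the regret can be made sublinear, and whether the answer depends on what the learner observes.

Abbasi-Yadkori, Bartlett and Szepesvári (2013) obtain $O(\sqrt T)$ regret with full information under *uniform mixing*: one step of any policy in any model must shrink the distance between state distributions by a factor $e^{-1/\tau}$. They identify this property as the basis of their analysis. It excludes periodic behavior, every nonconstant deterministic model, and every MDP in which the learner can stand still in two different states. Earlier bounds of Yu and Mannor (2009) depend on how much the models vary and can be linear in $T$. Bhatia and Sridharan (2020) develop a general theory of online learning with dynamics, whose application to MDPs also assumes mixing.

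Even-Dar, Kakade and Mansour (2009) treat a single known mixing model. For a single known model, mixing has been relaxed to communication by Dekel and Hazan (2013) in the deterministic case, and by Chandrasekaran and Tewari (2021) in the stochastic case when some state has a "do nothing" action. These algorithms plan a route to the policy they wish to follow. Such planning is unavailable when an adversary chooses the future models.

Tian et al. (2021), Jin et al. (2023), Wang et al. (2026) and Schlisselberg, Lancewicki and Mansour (2026) study unobserved adversarial transitions in episodic MDPs. There the reset after each episode erases the consequences of earlier actions.

We give a necessary and sufficient condition on $M$, which is the same for full information and for bandit feedback. It is familiar that irreversible mistakes obstruct learning, and recoverability is often assumed for this reason (e.g., Ryabko and Hutter, 2008). Our condition rules out only a narrow kind of irreversibility, defined by limits along eventually periodic sequences of models. We show that it forces recovery at a uniform exponential rate against *every* sequence of models. Consequently no set $M$ has full information regret strictly between $\sqrt T$ and $T$.

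Feige, Koren and Tennenholtz (2014) is the closest work on the bandit side. They compete with stateful policies at rate $O(T\log\log T/\log^{1/4}T)$, using restarts and a random time scale. We borrow both ideas, as well as their lower bound method. Their analysis requires each restart to land on the comparator's trajectory with a fixed probability, whatever the history. This fails in our setting, where chance alone can separate the learner from the comparator forever. Our algorithm uses a different stopping rule, and its analysis compares only state distributions.

Our results are statistical. The full information algorithm enumerates the comparison class, and efficient learning is hard in general (Abbasi-Yadkori, Bartlett, Kanade, Seldin and Szepesvári, 2013). We also do not determine the best power of $\log T$ in the bandit rate.

## 3 Online MDP Problems without Mixing

> The adversary fixes $x_1\in\mathcal X$, models $m_1,\dots,m_T\in M$ and losses $\ell_1,\dots,\ell_T:\mathcal X\times\mathcal A\to[0,1]$.
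>
> For $t=1,\dots,T$:
> 1. The learner sees $x_t$, chooses $a_t$ and pays $\ell_t(x_t,a_t)$.
> 2. The next state $x_{t+1}$ is drawn from $m_t(\cdot|x_t,a_t)$.
> 3. With *full information* the learner is shown $m_t$ and $\ell_t$. With *bandit feedback* it is shown only the number $\ell_t(x_t,a_t)$.

**Figure 1: The game.**

Let $d_t^\pi=\delta_{x_1}P(\pi,m_1\cdots m_{t-1})$ be the state distribution of $\pi$ in round $t$. Its expected loss in that round is $c_t(\pi)=\sum_{x,a}d_t^\pi(x)\pi(a|x)\ell_t(x,a)$. The regret against $\pi$ is
$$R_T(\pi)=\mathbb E\sum_{t=1}^T\ell_t(x_t,a_t)-\sum_{t=1}^Tc_t(\pi).$$
The minimax regrets $V_T^{\rm full}(M)\le V_T^{\rm bandit}(M)$ are obtained by maximizing over the adversary's choices and over $\pi\in\Pi_0$, and then minimizing over learners that know $M$ and $T$. Taking $M$ closed costs nothing: for fixed $T$, limit models can be replaced by nearby ones with an arbitrarily small effect on the regret.

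A nonempty word $u$ *seals* a set $S\subseteq\mathcal X$ if $\delta_xP(\bar\pi,u)\mathbf 1_S=1$ for all $x\in S$. Thus a learner that is in $S$ when $u$ begins is in $S$ when $u$ ends, however it acts. For any word $w$ and policy $\pi$, the limit
$$H_w^\pi=\lim_{k\to\infty}P(\pi,wu^k)\mathbf 1_S$$
then exists by monotonicity. Its entry $H_w^\pi(x)$ is the probability that $\pi$, started from $x$, gets sealed in $S$ by the sequence $wuuu\cdots$.

**Assumption A1 (No Irreversible Decisions).** Whenever $u$ seals $S$, and for every word $w$, the vector $H_w^\pi$ is the same for all $\pi\in\Pi_0$.

The assumption permits traps, provided that the choice of policy does not affect the chance of falling into them.

**Theorem 1.**

1. *If $M$ violates A1, then $V_T^{\rm full}(M)$ and $V_T^{\rm bandit}(M)$ are both $\Theta(T)$.*
2. *If $M$ satisfies A1, then*
$$V_T^{\rm full}(M)=\Theta(\sqrt T),\qquad V_T^{\rm bandit}(M)=O\!\left(\frac{T\log\log T}{\sqrt{\log T}}\right).$$
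*Each upper bound is attained by one algorithm that does not depend on $M$.*
3. *There is a set $M$ of two models on three states that satisfies A1 and has $V_T^{\rm bandit}(M)=\Omega(T/\log^{3/2}T)$.*

The constants depend on $M$, and Theorems 6 and 7 make the upper bounds explicit. Those bounds hold for every finite comparison class. Part 1 uses the whole class $\Pi_0$ and the adversary's choice of initial state.

*A learnable family that need not mix.* Fix a strongly connected directed graph on $\mathcal X$. Suppose that for every $m\in M$ the positive entries of $P(\bar\pi,m)$ are exactly its edges. A sealed set that contains a state must contain that state's whole cyclic class, as one sees by repeating the sealing word a large multiple of the period. Actions do not affect which cyclic class is occupied at a given time, so A1 holds. This covers every single communicating model. It also covers deterministic walks in which the adversary reassigns the outgoing edges to the actions in every round.

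*An unlearnable pair of ergodic models.* Under $m$, let $1\to2$ and $2\to3$. Let state $3$ move to $2$ with probability $q$ and to $1$ otherwise, where the action selects $q\in\{1/3,2/3\}$. Under $m'$, let $2\to1$ and $3\to2$, and let $1$ move to $2$ or $3$ with equal probability. In each model every policy is irreducible and aperiodic. Yet $mm'$ seals $\{1\}$, and the probability of being sealed from state $3$ is $2q/(1+q)$. So the regret is linear.

### 3.1 Irreversible Decisions

**Lemma 2.** *If A1 fails, then $V_T^{\rm full}(M)=\Omega(T)$.*

*Proof.* Let $u$ seal $S$, and let $\Delta=H_w^\pi(x)-H_w^{\pi'}(x)>0$. The adversary starts from $x$ and plays $wuuu\cdots$. Put $t_k=|w|+k|u|+1$, and let $J$ be the largest integer with $t_{2J}\le T$.

Consider two loss sequences. The first charges $\Delta/4$ for being outside $S$ in rounds $t_1,\dots,t_J$, and nothing else. The second also charges $1$ for being inside $S$ in rounds $t_{J+1},\dots,t_{2J}$. For any learner, $p=\mathbb P(x_{t_J}\in S)$ is the same under both sequences, and $\mathbb P(x_{t_k}\in S)$ is nondecreasing in $k$.

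Under the first sequence,
$$R_T(\pi)\ge\tfrac{\Delta}{4}J\big(H_w^\pi(x)-p\big)-o(J),$$
where the $o(J)$ term does not depend on the learner. Under the second,
$$R_T(\pi')\ge J\big(p-H_w^{\pi'}(x)\big)-\tfrac\Delta4J.$$
One of the two differences in parentheses is at least $\Delta/2$. So one of the regrets is at least $J\Delta^2/8-o(J)$, and $J\sim T/(2|u|)$. ∎

### 3.2 Recovery

Let $N$ be the smallest subspace of row vectors that contains all differences $m(\cdot|x,a)-m(\cdot|x,a')$ with $m\in M$ and is invariant under all the matrices $P(\pi,m)$ with $m\in M$. Every vector in $N$ has zero sum. For any policies $\sigma,\pi$, the rows of $P(\sigma,m)-P(\pi,m)$ lie in $N$.

This space contains every discrepancy that a learner can create. Let $\mu_t$ be the law of $x_t$ under an arbitrary learner. Then $\mu_{t+1}=\mu_tP(\sigma_t,m_t)$, where $\sigma_t(a|x)=\mathbb P(a_t=a\mid x_t=x)$. Hence
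$$\mu_{t+1}-d_{t+1}^\pi=(\mu_t-d_t^\pi)P(\pi,m_t)+\mu_t\big(P(\sigma_t,m_t)-P(\pi,m_t)\big),$$
and by induction
$$\mu_t-d_t^\pi\in N\quad\text{for all }t\text{ and }\pi.\tag{1}$$

To remove a discrepancy, we let the learner's surplus probability mass act at random while the rest follows $\pi$. The discrepancy then evolves by the map
$$\Phi_{\pi,m}(\xi)=\xi^+P(\bar\pi,m)-\xi^-P(\pi,m).$$
This map is continuous and positively homogeneous, and it does not increase the norm. It sends $N$ into $N$, because it equals $\xi P(\pi,m)+\xi^+(P(\bar\pi,m)-P(\pi,m))$.

The *recovery time* $D\in[1,\infty]$ of $M$ is the least constant such that
$$\sum_{k\ge0}\|\xi_k\|\le D\|\xi_0\|,\qquad\text{where }\xi_k=\Phi_{\pi,m_k}(\xi_{k-1}),\tag{2}$$
for all nonzero $\xi_0\in N$, all policies $\pi$ and all $m_1,m_2,\ldots\in M$.

Uniform mixing gives $D\le(1-e^{-1/\tau})^{-1}\le1+\tau$. Indeed, $\Phi_{\pi,m}(\xi)=\xi P(\sigma,m)$ for the policy $\sigma$ that equals $\bar\pi$ on the support of $\xi^+$ and $\pi$ elsewhere.

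A *witness* consists of disjoint sets $S,S'$, a word $u$ that seals $S$, a policy $\pi\in\Pi_0$ and a nonzero $\xi\in N$ such that:

- $\delta_xP(\pi,u)\mathbf 1_{S'}=1$ for all $x\in S'$;
- $\xi^+$ is supported in $S$ and $\xi^-$ is supported in $S'$.

**Lemma 3.** *If A1 holds, there is no witness.*

*Proof.* Suppose there is one. Write $H_w$ for the common value of the vectors $H_w^\sigma$, $\sigma\in\Pi_0$, defined by its $u$ and $S$. Then $H_{mw}=P(\sigma,m)H_w$ for every $\sigma\in\Pi_0$. Choosing $\sigma(x)=a$ gives
$$H_{mw}(x)=m(\cdot|x,a)H_w\quad\text{for all }m,w,x,a.$$
So the subspace $\{\nu:\nu H_w=0\text{ for all }w\}$ contains the generators of $N$ and is invariant under $P(\sigma,m)$ for every policy $\sigma$. It therefore contains $N$.

For the empty word, $H_\emptyset=H_\emptyset^\pi$ equals $1$ on $S$ and $0$ on $S'$. Thus $\xi H_\emptyset=\|\xi^+\|=\|\xi\|/2>0$, a contradiction. ∎

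The next proof adapts the repeated-support argument from the theory of products of stochastic matrices (Paz, 1971; Blondel and Olshevsky, 2014) to the nonlinear map $\Phi$.

**Lemma 4.** *If there is no witness, then $D<\infty$.*

*Proof.* Let $k=3^n$, and consider a sequence as in (2). We claim that $\|\xi_k\|<\|\xi_0\|$.

Otherwise each of the first $k$ steps preserves the norm. This happens only if the two nonnegative vectors in the definition of $\Phi$ have disjoint supports. Consequently
$$\xi_i^+=\xi_{i-1}^+P(\bar\pi,m_i),\qquad \xi_i^-=\xi_{i-1}^-P(\pi,m_i)\qquad(1\le i\le k).$$
There are $3^n$ sign patterns, so some $\xi_i$ and $\xi_j$ with $i<j\le k$ have the same pattern. Let $S$ and $S'$ be their positive and negative supports, and let $u=m_{i+1}\cdots m_j$.

The first identity shows that $u$ seals $S$. The second shows that $\pi$ carries $S'$ into $S'$ along $u$. The same is true of any deterministic policy whose actions have positive probability under $\pi$. Together with $\xi_i$, this is a witness, which proves the claim.

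The norm $\|\xi_k\|$ is a continuous function of $(\xi_0,\pi,m_1,\dots,m_k)$. These variables range over a compact set when $\xi_0\in N$ and $\|\xi_0\|=1$. Hence $\|\xi_k\|\le\rho\|\xi_0\|$ for a constant $\rho<1$. Iterating gives $D\le k/(1-\rho)$. ∎

Given distributions $\mu,d$ and a policy $\pi$, put $\xi=\mu-d$ and define the policy $\sigma=\mathrm{Steer}(\mu,d,\pi)$ by
$$\sigma(\cdot|x)=\frac{\xi^+(x)}{\mu(x)}\,\bar\pi(\cdot|x)+\Big(1-\frac{\xi^+(x)}{\mu(x)}\Big)\pi(\cdot|x),$$
with $0/0=0$. This policy does not depend on the model that comes next.

**Lemma 5.** *For every model $m$,*
$$\mu P(\sigma,m)-dP(\pi,m)=\Phi_{\pi,m}(\xi).$$
*For every loss with values in $[0,1]$, the expected one-round loss of $\sigma$ from $\mu$ exceeds that of $\pi$ from $d$ by at most $\|\xi\|/2$.*

*Proof.* Since $\mu-\xi^+=d-\xi^-$,
$$\mu(x)\sigma(a|x)-d(x)\pi(a|x)=\xi^+(x)\bar\pi(a|x)-\xi^-(x)\pi(a|x).$$
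Sum this identity against $m(\cdot|x,a)$ for the first claim, and against the loss for the second. ∎

### 3.3 A Full Information Algorithm

The algorithm in Figure 2 selects a target policy by the Shrinking Dartboard method of Geulen, Vöcking and Winkler (2010), as Abbasi-Yadkori, Bartlett and Szepesvári (2013) do. It then steers toward the target's state distribution. Chandrasekaran and Tewari (2021) also combine rare switching with a catch-up procedure, for a single known model.

> Input: a finite set of policies $\Pi$ and the horizon $T$. Set $\eta=\sqrt{\log|\Pi|/T}$ and $\mu_1=\delta_{x_1}$. Draw $\pi_1$ uniformly from $\Pi$.
>
> For $t=1,\dots,T$:
> 1. Let $\sigma_t=\mathrm{Steer}(\mu_t,d_t^{\pi_t},\pi_t)$ and play $a_t\sim\sigma_t(\cdot|x_t)$.
> 2. Observe $m_t$ and $\ell_t$. Set $\mu_{t+1}=\mu_tP(\sigma_t,m_t)$.
> 3. Set $q_{t+1}(\pi)\propto\exp(-\eta\sum_{s\le t}c_s(\pi))$.
> 4. With probability $e^{-\eta c_t(\pi_t)}$ keep $\pi_{t+1}=\pi_t$. Otherwise draw $\pi_{t+1}\sim q_{t+1}$.

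**Figure 2: The SD-Steer algorithm.**

**Theorem 6.** *If $D<\infty$ and $|\Pi|\ge2$, then SD-Steer satisfies $R_T(\pi)\le(D+2)\sqrt{T\log|\Pi|}$ for every $\pi\in\Pi$.*

*Proof.* Let $q_1$ be uniform and $Z_t=\sum_\pi q_t(\pi)e^{-\eta c_t(\pi)}$. If $\pi_t\sim q_t$, then $\pi_{t+1}$ has law $Z_tq_{t+1}+(1-Z_t)q_{t+1}=q_{t+1}$. So $\pi_t\sim q_t$ for all $t$. The bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives
$$\mathbb E\sum_t\big(c_t(\pi_t)-c_t(\pi)\big)\le\frac{\log|\Pi|}{\eta}+\frac{\eta T}8 .$$

The targets do not depend on the realized states or actions. Conditionally on all the targets, $x_t$ therefore has law $\mu_t$, and $\xi_t=\mu_t-d_t^{\pi_t}$ lies in $N$ by (1). While the target is unchanged, $\xi_t$ evolves as in (2), from a vector of norm at most $2$.

By Lemma 5, the learner's expected loss on such a stretch exceeds the sum of the $c_t(\pi_t)$ by at most $D$. The first stretch contributes nothing, since $\xi_1=0$. The expected number of later stretches is at most $\eta T$. Adding $D\eta T$ to the displayed bound finishes the proof. ∎

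### 3.4 A Bandit Algorithm

With bandit feedback the learner can compute neither $\mu_t$ nor $d_t^\pi$, so it cannot steer. However, a short run of random actions imitates steering with a probability that is not too small. The algorithm in Figure 3 makes repeated *trials* of this kind. It keeps a trial only while the trial's average reward stays above a threshold that rises with its age.

Write $r_t=1-\ell_t(x_t,a_t)$ for the reward, and set $L=\log T$ and $\varepsilon=1/\sqrt L$.

> Input: a finite set of policies $\Pi$ and the horizon $T$. Draw $z$ uniformly from $[L/4,L/2]$, once, and define $\theta(k)=\varepsilon(\log k-z)$.
>
> Run trials one after another until the game ends. In each trial:
> 1. Draw $\sigma$ uniformly from $\Pi$, and independently draw $j\ge1$ with probability $2^{-j}$.
> 2. Follow $\bar\pi$ in the first $j$ rounds of the trial and $\sigma$ afterwards.
> 3. After the $k$th round of the trial, toss a coin with heads probability $1/(4Lk)$. End the trial if the coin shows heads, or if the trial's total reward is below $(k+1)\theta(k+1)$.

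**Figure 3: The Rising Threshold algorithm.**

### 3.5 Analysis of the Rising Threshold Algorithm

**Theorem 7.** *There is an absolute constant $C$ such that, if $D<\infty$, $|\Pi|\ge2$ and $T\ge3$, then Rising Threshold satisfies*
$$R_T(\pi)\le C\big(\log|\Pi|+D\log|\mathcal A|\,\log\log T\big)\frac{T}{\sqrt{\log T}}\qquad\text{for every }\pi\in\Pi.$$

The bound is trivial for $L<16$ if $C$ is large, so assume $L\ge16$. Then $\varepsilon\le1/4$ and $z+1/\varepsilon\le3L/4$. In particular, $\theta(k)<1$ implies $k<T^{3/4}$. For the analysis, continue the game beyond round $T$ with the model $m_T$ and zero rewards.

Fix $\pi\in\Pi$. Let $g=(g_t)$ be the random rewards of a separate run of $\pi$ from $x_1$, independent of the learner. Put
$$h=\lceil2D\rceil\,\lceil\log_2L\rceil .$$
For a reward sequence $y$, define
$$K_t(y)=\min\Big\{k\ge1:\ \sum_{s=t+h}^{t+k-1}y_s<(k+1)\theta(k+1)\Big\},$$
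where an empty sum is zero. This is the length of a trial that starts in round $t$, never sees heads, earns nothing for $h$ rounds and earns $y$ afterwards. If $K=K_t(y)\ge2$, minimality gives $K\theta(K)\le K-1$. Also $\theta(1)<0$. So in all cases
$$\theta(K_t(y))<1,\qquad 1\le K_t(y)\le T^{3/4}.\tag{3}$$

We split the regret as $R_T(\pi)=B_T+C_T$, where
$$B_T=\mathbb E\sum_{t=1}^T\big(\theta(K_t(g))-r_t\big),\qquad C_T=\mathbb E\sum_{t=1}^T\big(g_t-\theta(K_t(g))\big).$$
The MDP enters only through $B_T$. The bound on $C_T$ holds for every reward sequence.

#### 3.5.1 Bounding $B_T$

In this subsection we condition on $z$. Let $k_t$ be the position of round $t$ within its trial. Let $\Lambda_t(x)$ be the expected length of a trial that starts in round $t$ from state $x$.

**Lemma 8.** *We have $\sum_{t\le T}r_t\ge\sum_{t\le T}\theta(k_t)$ surely, and*
$$\sum_{t=1}^T\mathbb E\log k_t\ \ge\ \sum_{t=1}^T\mathbb E\log\Lambda_t(x_t)-T\log(8L)-L .$$

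*Proof.* A trial that reaches its $k$th round has already earned at least $k\theta(k)\ge\theta(1)+\dots+\theta(k)$. Summing over trials, with the last one cut at round $T$, proves the first claim. The same observation shows that no trial is longer than $T^{3/4}$.

The trials that start in rounds $2,\dots,T+1$ thus have total length at most $2T$. Given the play up to and including $x_{t+1}$, the coin starts a new trial in round $t+1$ with probability $1/(4Lk_t)$. Hence
$$\mathbb E\sum_{t=1}^T\frac{\Lambda_{t+1}(x_{t+1})}{4Lk_t}\le2T .$$
Jensen's inequality gives
$$\frac1T\sum_{t=1}^T\mathbb E\log\frac{\Lambda_{t+1}(x_{t+1})}{k_t}\le\log(8L).$$
Shifting the index of $\Lambda$ costs at most $L$, because $1\le\Lambda_t\le T$. ∎

**Lemma 9.** *For every $t\le T$,*
$$\mathbb E\log\Lambda_t(x_t)\ \ge\ \mathbb E\log K_t(g)-\log(2|\Pi|)-h\log(2|\mathcal A|)-1 .$$

*Proof.* Let $\nu_t$ be the law of $x_t$. For $t\le s<t+h$, define
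$$\sigma_s=\mathrm{Steer}(\nu_s,d_s^\pi,\pi),\qquad \nu_{s+1}=\nu_sP(\sigma_s,m_s).$$
By (1) and Lemma 5, the differences $\nu_s-d_s^\pi$ lie in $N$ and evolve as in (2). Their norms are nonincreasing, so (2) implies that they halve every $\lceil2D\rceil$ steps. Therefore
$$\tfrac12\|\nu_{t+h}-d_{t+h}^\pi\|\le1/L .\tag{4}$$

Let $Q_x$ be the law of the trajectory that starts from $x$ in round $t$, follows $\sigma_t,\dots,\sigma_{t+h-1}$ and then follows $\pi$. Define $\bar Q_x$ in the same way, with $\bar\pi$ in the first $h$ rounds. Then $Q_x\le|\mathcal A|^h\bar Q_x$ as measures.

A trial draws $(\sigma,j)=(\pi,h)$ with probability $2^{-h}/|\Pi|$. Independently, its first $T$ coins all show tails with probability at least $1-(1+L)/(4L)\ge1/2$. Given these events, the trial follows a trajectory with law $\bar Q_x$ and lasts at least $K_t(y)$ rounds, where $y$ is the reward sequence of that trajectory. So
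$$\Lambda_t(x)\ \ge\ \frac{\mathbb E_{\bar Q_x}K_t(y)}{2^{h+1}|\Pi|}\ \ge\ \frac{\mathbb E_{Q_x}K_t(y)}{2|\Pi|(2|\mathcal A|)^h}.$$
Take logarithms, use $\log\mathbb E_{Q_x}K_t\ge\mathbb E_{Q_x}\log K_t$, and average over $x\sim\nu_t$.

Under this mixture the state in round $t+h$ has law $\nu_{t+h}$, and $\pi$ is followed from then on. The function $\log K_t$ depends only on rewards from round $t+h$ onward, and it takes values in $[0,L]$. By (4), its expectation is at least $\mathbb E\log K_t(g)-1$. ∎

Since $\theta(K)-\theta(k)=\varepsilon(\log K-\log k)$, Lemmas 8 and 9 give, after averaging over $z$,
$$B_T\le\varepsilon T\big(2+\log(16L|\Pi|)+h\log(2|\mathcal A|)\big).\tag{5}$$

#### 3.5.2 Bounding $C_T$

Now fix any sequence $g$ with values in $[0,1]$ that vanishes after round $T$. Only $z$ is random. Let $G_t(k)=g_t+\dots+g_{t+k-1}$.

For $0<\alpha<\alpha'$, let $U_t(\alpha,\alpha')$ be the number of upcrossings of the running averages from round $t$. That is, it is the largest $U$ for which there are $1\le i_1<j_1<\dots<i_U<j_U$ with $G_t(i_p)<\alpha i_p$ and $G_t(j_p)>\alpha'j_p$ for all $p$.

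The next lemma is a finite form of the upcrossing inequality of Bishop (1966). We include a version of his proof.

**Lemma 10.** $\sum_{t=1}^TU_t(\alpha,\alpha')\le T/(\alpha'-\alpha)$.

*Proof.* Split a finite set $E\subseteq\{t,t+1,\dots\}$ into maximal runs $I$ of consecutive integers, and give it the score
$$v_t(E)=\sum_{s\in E}(g_s-\alpha')-(\alpha'-\alpha)\sum_I(\min I-t).$$
Deleting all elements beyond $T$ cannot lower the score. So a maximizer exists, the maximum $v_t^*$ is nonnegative, and $v_{T+1}^*=0$.

Let $E$ be a maximizer, and suppose that $G_t(i)<\alpha i$ and $G_t(j)>\alpha'j$. If $i<j$ and $E$ misses $[t+i,t+j)$, add this interval to $E$. If $j<i$ and $E$ contains $[t+j,t+i)$, remove that interval. In either case the only possible new start of a run is $t+i$, so the score increases by at least
$$\big(G_t(j)-\alpha'j\big)-\big(G_t(i)-\alpha i\big)>0,$$
which is impossible.

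Thus $E$ meets every upcrossing and has a gap between consecutive upcrossings. Its number of runs $R$ is therefore at least $U_t(\alpha,\alpha')$. It follows that
$$v_{t+1}^*\ge v_{t+1}(E\setminus\{t\})=v_t^*+(\alpha'-\alpha)R-\mathbb I\{t\in E\}(g_t-\alpha)\ge v_t^*+(\alpha'-\alpha)U_t(\alpha,\alpha')-1 .$$
Sum over $t\le T$. ∎

**Lemma 11.**
$$\sum_{t=1}^T\big(g_t-\mathbb E\,\theta(K_t(g))\big)\le\varepsilon T(5+8\log_2L)+4(h+2)T^{3/4}+\sqrt T .$$

*Proof.* For $s\ge0$ define
$$f_t(s)=\frac{G_t(\lfloor e^s\rfloor)}{\lfloor e^s\rfloor},\qquad \varphi_t(s)=\inf_{0\le s'\le s}\big\{f_t(s')+\varepsilon(s-s')\big\}.$$
Then $0\le\varphi_t\le f_t\le1$. We compare $\theta(K_t(g))$ with $\varphi_t(z)$, then $\varphi_t$ with $f_t$, and finally $f_t$ with $g_t$.

*Step 1.* Let $K=K_t(g)$ and $\beta=2(h+2)T^{-1/4}$. The definition of $K$ forces $\theta(K+1)>0$. So $K+1>e^z$, and $K\ge T^{1/4}/2$. Using (3) and $\theta(K+1)\le\theta(K)+\varepsilon/K$, we get
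$$G_t(K)\le h+(K+1)\theta(K+1)\le h+2+K\theta(K).$$
Hence $\theta(K)\ge f_t(\log K)-\beta\ge-\beta$.

Let $c\in[0,1]$. If $\theta(K)<c$, then $\log K<z+c/\varepsilon$, and the choice $s'=\log K$ gives
$$\varphi_t(z+c/\varepsilon)\le f_t(\log K)+c-\theta(K)\le c+\beta .$$
The total variation distance between the laws of $z$ and $z+c/\varepsilon$ is at most $4/(\varepsilon L)=4\varepsilon$. Therefore
$$\mathbb P(\theta(K)\ge c)\ge\mathbb P(\varphi_t(z)>c+\beta)-4\varepsilon.$$
Integrating over $c\in[0,1]$ and using $\theta(K)\ge-\beta$ yields
$$\mathbb E\,\theta(K)\ge\mathbb E\,\varphi_t(z)-2\beta-4\varepsilon .\tag{6}$$

*Step 2.* For every $s$,
$$f_t(s)-\varphi_t(s)\le\varepsilon+\int_0^1\mathbb I\{\varphi_t(s)<c,\ f_t(s)>c+\varepsilon\}\,dc .$$
If the indicator equals one, then some $s'<s$ satisfies $f_t(s')+\varepsilon(s-s')<c$. Let $b\in\{1,2,4,\dots\}$ satisfy $b\le s-s'+1<2b$. Then
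$$s-2b<s'<s,\qquad f_t(s')<c-\varepsilon(b-1),\qquad f_t(s)>c+\varepsilon .\tag{7}$$
Since $b\le1+1/\varepsilon$, at most $\log_2L$ values of $b$ occur.

Fix $c$ and $b$ with $c>\varepsilon(b-1)$, and let $U=U_t(c-\varepsilon(b-1),c+\varepsilon)$. The set of $s$ for which (7) holds with some $s'$ has Lebesgue measure at most $2bU$. Otherwise it would contain $U+1$ points that are congruent modulo $2b$. Together with their points $s'$, these would give $U+1$ upcrossings.

By Lemma 10, the sum of these measures over $t$ is at most $2bT/(\varepsilon b)=2T/\varepsilon$. The density of $z$ is $4/L=4\varepsilon^2$. Summing over $b$ and integrating over $c$ gives
$$\sum_{t=1}^T\mathbb E\big(f_t(z)-\varphi_t(z)\big)\le\varepsilon T(1+8\log_2L).\tag{8}$$

*Step 3.* In $\sum_{t\le T}f_t(z)$, every $g_s$ with $\lfloor e^z\rfloor\le s\le T$ has total weight one. So this sum is at least $\sum_{t\le T}g_t-\sqrt T$. Combining this with (6) and (8) proves the lemma. ∎

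*Proof of Theorem 7.* Since $g$ is independent of $z$, Lemma 11 bounds $C_T$. Add (5), and use $h=O(D\log L)$ and $T^{-1/4}=O(\varepsilon)$. ∎

### 3.6 A Lower Bound for Bandit Feedback

We embed the hidden bandit construction of Feige, Koren and Tennenholtz (2014) in an MDP. Their multi-scale losses in turn build on Dekel, Ding, Koren and Peres (2014).

Let $\mathcal X=\{*,0,1\}$, $\mathcal A=\{\mathrm{stay},\mathrm{jump}\}$ and $M=\{m^0,m^1\}$. In both models the two actions lead from $*$ to $0$ and to $1$, respectively. From $x\in\{0,1\}$ under $m^b$, staying leads to $x\oplus b$, and jumping leads to a uniform element of $\{0,1\}$. Every nonempty sealed set contains $\{0,1\}$ and is entered surely, so A1 holds.

**Lemma 12.** *For this $M$ and $d=\lceil\log_2T\rceil+1$, we have $V_T^{\rm bandit}(M)\ge(T-1)/(256\,d^{3/2})$.*

*Proof.* It suffices to give a random adversary and a random comparator. Take $x_1=*$ and $m_t=m^{b_t}$, with independent fair bits $b_t$. The comparator takes a uniformly chosen action at $*$ and stays elsewhere. Let $y_t$ be its state.

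Set $\lambda=1/(16\sqrt d)$ and $\gamma=\lambda/(2d)$. For each dyadic interval $I$ of $\{1,\dots,2^{d-1}\}$, draw $\zeta_I$ independently with density proportional to $e^{-|\zeta|/\lambda}$. Let $W_t=\frac12+\sum_{I\ni t}\zeta_I$. The first loss is zero. For $t\ge2$, the loss $\ell_t(x,a)$ is $W_t+\gamma\,\mathbb I\{x\ne y_t\}$, clipped to $[0,1]$.

Let $Z_t=\mathbb I\{x_t\ne y_t\}$, and count round $1$ as a jump. Staying preserves $Z_t$, and jumping replaces it by a fresh fair bit. Because the $b_t$ are fair, the observed states $x_3,x_4,\dots$ are fair bits independent of these fresh bits and of $W$. We may regard them as part of the learner's own randomness, and we condition on that randomness. The learner's actions are then determined by the losses it has observed.

Fix $s<t$, and consider the event that $Z_t=0$ and the last jump before round $t$ was in round $s$. Change the fresh bit of round $s$ to $1$, and lower $W$ by $\gamma$ on the interval $(s,t]$. The observed losses through round $t$ are unchanged. So the last jump is still in round $s$, but now $Z_t=1$.

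The interval $(s,t]$ is a disjoint union of at most $2d$ dyadic intervals. The change is thus a fixed translation of $(\zeta_I)$ that reduces the density by a factor of at most $e^{2d\gamma/\lambda}=e$. Summing over $s$ gives $\mathbb P(Z_t=1)\ge e^{-1}\mathbb P(Z_t=0)$, and hence $\mathbb P(Z_t=1)\ge1/4$.

The variance of $W_t$ is $2\lambda^2d=1/128$, so $|W_t-\frac12|\le\frac14$ with probability at least $7/8$. The learner never pays less than the comparator. In each round $t\ge2$ it pays $\gamma$ more with probability at least $1/8$. Its expected regret is therefore at least $(T-1)\gamma/8$. ∎

*Proof of Theorem 1.* Part 1 is Lemma 2, and part 3 is Lemma 12. Under A1, Lemmas 3 and 4 give $D<\infty$. The upper bounds in part 2 then follow from Theorems 6 and 7 with $\Pi=\Pi_0$.

For the $\Omega(\sqrt T)$ bound, give each action an independent fair $\{0,1\}$ loss in each round, the same in all states. Every learner has expected loss $T/2$, while the better of two constant policies has expected loss $T/2-\Omega(\sqrt T)$. ∎

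We close with two consequences. The first is that learnability can be tested.

**Corollary 13.** *Assumption A1, the absence of a witness, and $D<\infty$ are equivalent. For a finite set of models with rational entries, they can be decided in polynomial space.*

*Proof.* Lemmas 3 and 4 give two implications. If $D<\infty$, Theorem 6 gives sublinear regret, so A1 holds by Lemma 2.

A basis of $N$ is found in polynomial time by closing its generators under the matrices $P(\bar\pi,m)$. To search for a witness, guess $S$, $S'$ and $\pi$, and test for a suitable $\xi$ by linear programming. Then guess $u$ one model at a time, storing only the set reached from $S$ under $\bar\pi$ and the set reached from $S'$ under $\pi$. This takes nondeterministic polynomial space, which suffices by Savitch's theorem. ∎

The second is that the full information result extends to the continuum of randomized policies.

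**Corollary 14.** *Under A1, SD-Steer run on a suitable finite grid of policies satisfies, for every policy $\pi$,*
$$R_T(\pi)\le(D+2)\sqrt{Tn|\mathcal A|\log(1+|\mathcal A|T^2)}+1 .$$

*Proof.* Use the policies whose probabilities are multiples of $1/(|\mathcal A|T^2)$. There are at most $(1+|\mathcal A|T^2)^{n|\mathcal A|}$ of them, and one is within $T^{-2}$ of $\pi$ in $\ell_1$ at every state. Its run can be coupled to agree with that of $\pi$ in all $T$ rounds with probability at least $1-1/T$. The two expected total losses then differ by at most $1$, and Theorem 6 applies. ∎
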